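# An Exponential Lower Bound for Row-wise Least-squares Approximation of an Improper Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Knol and Ten Berge fits a proper correlation matrix $AA'$ to an improper one by exact minimization over the rows of $A$, taken in cyclic order. It is shown that, in exact arithmetic, it can need exponentially many cycles. For infinitely many $n$, an improper matrix of order $n$ is constructed, with entries in $[-1,1]$ and a positive definite block of fixed correlations, for which the loss is still at least $1/n$ above its minimum after $\exp(n^{\alpha})$ cycles. Here $\alpha>0$ is a small absolute constant. This holds for every admissible number of columns of $A$, and for every start whose last row has distance at least $1/2$ from a certain low-dimensional subspace. A random start qualifies with high probability, and the recommended eigenvector start always does. A second example has no fixed correlations but has polynomially large entries. With the first row of $A$ held fixed, it needs $\exp(\Omega(n^{1/4}\log n))$ cycles from every start in which the first and last variables correlate at most $3/4$. This remains true when each off-diagonal entry is changed by at most one.

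Key words: improper correlation matrix, nearest correlation matrix, oblique Procrustes problem, block coordinate descent, Burer–Monteiro factorization, lower bound.

---

A symmetric unit-diagonal matrix $R$ of separately estimated correlations may be indefinite. Knol and Ten Berge (1987, 1989) proposed to replace it by the matrix $G^*$ that minimizes

(1) $\quad e(G)=\tfrac12\operatorname{tr}(G-R)^2$

subject to $G\ge0$, $\operatorname{Diag}(G)=I$ and $G_{11}=R_{11}$. Here $G\ge 0$ means that $G$ is symmetric and non-negative definite, and the leading $n_1\times n_1$ block $R_{11}$ holds the correlations among the completely observed variables. They wrote $G=AA'$ and optimized one row of $A$ at a time. Their 100 test problems were all solved within ten cycles. This raises the question whether the number of cycles can be bounded by a polynomial.

The problem itself is not the obstacle. It is convex, its objective has condition number one, and it can be solved by alternating projections (Higham, 2002) or by Newton's method (Qi & Sun, 2006).

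Less is known about row-wise methods. Pietersz and Groenen (2004) proved convergence to stationary points for a majorization variant. For linear objectives, Wang, Chang and Kolter (2017) proved almost sure convergence to the optimum for a damped variant of sufficient rank. Erdogdu, Ozdaglar, Parrilo and Vanli (2018) obtained polynomial bounds for approximate stationarity and local linear rates. Their global bounds on the objective require added eigenvector steps.

On the negative side, factorizations of the type studied by Burer and Monteiro (2003) can have non-optimal second-order points when $A$ has too few columns (O'Carroll, Srinivas & Vijayaraghavan, 2022; Waldspurger & Waters, 2020). These examples do not apply to a square $A$. Xiong, Ding and Du (2024) proved polynomial lower bounds for gradient descent on overparametrized factorizations. Exponential lower bounds for gradient descent were given by Du et al. (2017) for a specially built non-convex function, and by Shamir (2019) for products of many factors.

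The present paper shows that no polynomial bound exists for the algorithm of Knol and Ten Berge, however many columns are used, and even from their recommended start. One idea is taken from Du et al.: a long stay near one saddle point can cause a longer stay near the next. That factorized iterations tend to pass saddle points of increasing rank was described by Li, Luo and Lyu (2021). In our setting the objective cannot be designed, since only $R$ is free. We therefore build a differential equation that stays slow under perturbation, and then choose $R$ so that the algorithm follows that equation.

## The algorithm and two lower bounds

Let $A$ be of order $n\times m$, with $m\ge n_1$ and unit-length rows $a_i'$. Its first $n_1$ rows are fixed at $A_1=[R_{11}^{1/2}\,|\,0]$. A *cycle* replaces the other $n_2=n-n_1$ rows in their natural order. Row $k$ is replaced by a global minimizer of

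$$f_k(a)=\sum_{i\ne k}(a_i'a-r_{ik})^2$$

over unit vectors $a$, as computed by Ten Berge and Nevels (1977). Ties may be broken arbitrarily. The loss never increases. Every minimizer has a multiplier $\theta$ such that

(2) $\quad \displaystyle\sum_{i\ne k}(a_i'a-r_{ik})a_i=\theta a,\qquad \sum_{i\ne k}a_ia_i'-\theta I\ge0 .$

The second condition holds because, for every unit vector $\tilde a$, the difference $f_k(\tilde a)-f_k(a)$ equals the quadratic form of that matrix at $\tilde a-a$.

Let $G_t$ denote $AA'$ after $t$ cycles. In both theorems $c$ and $L_0$ are absolute constants, and $K\ge2$ and $L\ge\max(K,L_0)$ are arbitrary integers.

**Theorem 1.** There is an indefinite, symmetric, unit-diagonal matrix $R$ with entries in $[-1,1]$, with $L\le n\le L^c$, $n_2\le cK^4$ and $R_{11}\ge I/n$, and there is a subspace $\mathcal S$ of dimension $n_2+1$ in the row space of $A_1$, with the following property. For every $m\ge n_1$ and every start whose last row has distance at least $1/2$ from $\mathcal S$,

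$$e(G_t)-e(G^*)\ge 1/n\qquad\text{for all } t\le L^K .$$

The condition on the start holds

(i) whenever the free rows start orthogonal to the fixed rows;

(ii) with probability at least $1-1/L$ if the free rows are uniformly distributed on the sphere;

(iii) for the eigenvector start of Knol and Ten Berge (1987, Equation 24), in which $m$ is the number of positive eigenvalues of $R$.

**Theorem 2.** There is a symmetric unit-diagonal matrix $R^\circ$ of order $n\le cK^4$, with entries of absolute value at most $L^c$, with the following property. Let $R$ be any symmetric unit-diagonal matrix with $|r_{ij}-r^\circ_{ij}|\le1$ for all $i,j$, and let $n_1=1$. For every $m\ge2$ and every start with $a_1'a_n\le3/4$,

$$e(G_t)-e(G^*)\ge1\qquad\text{for all }t\le L^K .$$

Taking $K=L$ gives the bounds stated in the abstract.

Throughout, $L_0$ is taken sufficiently large. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the trace inner product and its norm. A quantity is *polynomially bounded* if its norm is at most a fixed power of $L$.

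## A slow differential equation

In this section $O(\cdot)$ hides absolute constants only. Put

$$\gamma=L^{-12},\qquad b=L^{-20},\qquad \Lambda=L^{130},\qquad d=K(K+1)/2 .$$

We index symmetric $d\times d$ matrices $Z$ by the *slow* indices $1,\dots,K$ and the *fast* indices $(j,l)$, $1\le j<l\le K$. For slow $j$ define

$$z_j=Z_{jj}/\Lambda,\qquad g_j(z)=z_{j-1}-2z_j+z_{j+1}-2,$$

with the constants $z_0=(K+2)^2-1$ and $z_{K+1}=0$. The sequence $z_j^*=(K+2-j)^2-1$ has these end values and satisfies $g_j(z^*)=0$.

Let $\Gamma(z)$ be the symmetric matrix whose only possibly non-zero entries are

$$\Gamma_{(j,l),(j,l)}=4z_j-1-\gamma g_l(z),\qquad \Gamma_{l,(j,l)}=\Gamma_{(j,l),l}=b .$$

Let $\hat Z$ be $Z$ with its slow diagonal entries set to zero, and define

(3) $\quad \displaystyle\Phi(Z)=\tfrac12\|\hat Z-\Gamma(z)\|_F^2+\tfrac12\gamma\Lambda\sum_{j=0}^K(z_{j+1}-z_j-z^*_{j+1}+z^*_j)^2 .$

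This sum of squares of affine functions vanishes at exactly one matrix $Z^*$, given by $z=z^*$ and $\hat Z=\Gamma(z^*)$. By diagonal dominance $Z^*>0$. Thus

$$\Phi(Z)=\tfrac12\langle Z-Z^*,\mathcal H(Z-Z^*)\rangle$$

for a positive definite operator $\mathcal H$. Both $\mathcal H$ and $Z^*$ are polynomially bounded. So is $\mathcal H^{-1}$: if $\Phi(Z)\le1$, the second term of (3) bounds $z$ polynomially, and the first term then bounds $\hat Z$.

**Lemma 1.** Let $Y(t)$, $0\le t\le\bar t$, have $d$ rows and any number of columns, and let $Z=YY'$. Suppose that

(4) $\quad \dot Y=-(\nabla\Phi(Z)+E(t))\,Y,\qquad \|Y(0)\|\le L^{-12},\qquad \|E(t)\|\le L^{-22},$

where $E$ is piecewise continuous and need not be symmetric. Then $\operatorname{tr}Z\le L^4\Lambda$ throughout, and $\Phi(Z(t))\ge1$ for $t\le\min(\bar t,L^K)$.

The mechanism is as follows. The slow rows of $Y$ grow one after another. While row $j$ is small, the fast rows $(j,l)$ contract and become almost linearly dependent on the other rows. When row $j$ grows, these fast rows expand and occupy the directions that the later slow rows would have used. Row $j+1$ must then grow from an exponentially small remainder.

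*Proof.* Derivatives at first passage times are taken from the left.

*Step 1: Bounds.* As long as $z_j\le z_0$ for slow $j$ and $Z_{ii}\le17L^2$ for fast $i$, we have $|\gamma g_j|\le L^{-9}$. Moreover, the derivative of the first term of (3) with respect to a slow diagonal entry is $O(L^4/\Lambda)$. Hence

(5) $\quad \dot Y=(C-Z)Y,\qquad C=\Gamma(z)+\operatorname{Diag}_{\rm slow}(Z_{jj}+\gamma g_j)+\tilde E,\qquad\|\tilde E\|\le2L^{-22}.$

The off-diagonal entries in a row of $C$ have sum of squares at most $2L^{-39}$. For every index $i$, therefore,

(6) $\quad \displaystyle\dot Z_{ii}=2(C_{ii}-Z_{ii})Z_{ii}+2\sum_{l\ne i}(C_{il}-Z_{il})Z_{il}\le2(C_{ii}-Z_{ii})Z_{ii}+L^{-39}.$

The right side is negative when a fast $Z_{ii}$ reaches $17L^2$, because $C_{ii}\le16L^2$. It is negative when $z_j$ reaches $z_0$, because then $g_j\le-2$. So the assumed bounds hold throughout, and $\operatorname{tr}Z\le L^4\Lambda$.

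Let $\Delta$ retain the off-diagonal entries of $Z$ that have at least one slow index, and be zero elsewhere. Then $Z-\Delta\ge0$ and $\operatorname{tr}\Delta=0$. Also $Z-C=\Delta+B$ with $\|B\|\le L^5$. With $y=\operatorname{tr}\Delta Z\Delta$, the Cauchy–Schwarz inequality gives

$$\tfrac12\tfrac{d}{dt}\|\Delta\|_F^2=-2y-2\operatorname{tr}\Delta BZ\le-2y+2L^{72}\sqrt y .$$

Because $\Delta$ has trace zero, its largest eigenvalue $\lambda_1$ is at least $\|\Delta\|_F/d$. Testing $\Delta Z\Delta$ on the corresponding eigenvector, and using $Z\ge\Delta$, gives $y\ge\lambda_1^3$. Consequently $\|\Delta\|_F$ cannot exceed $L^{50}$. The equality in (6) now yields

(7) $\quad \dot z_j=2\gamma z_j\,(g_j(z)+O(L^{-10}))\qquad\text{whenever }z_j\ge L^{-8}.$

*Step 2: The slow variables hardly decrease.* We show that

(8) $\quad z_j(t)\ge z_j(s)-2L^{-2}\qquad(s\le t).$

For $1\le j\le K$ let $\tilde z_j=\max(z_j,L^{-8})$, and let $\bar z_j$ be the running maximum of $\tilde z_j$. Both sequences keep the end values $z_0$ and $0$. If $\bar z_j>L^{-8}$, apply (7) at the time this maximum was first attained. Since $g_j$ increases in the two neighbouring variables, $g_j(\bar z)\ge-O(L^{-10})$.

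Put $\varphi_j=L^{-4}j(K+1-j)\le L^{-2}$. Suppose there is a first time at which $\bar z_j-\tilde z_j=\varphi_j$ for some $j$ with $1\le j\le K$. At that time $z_j=\tilde z_j$ and $\dot z_j\le0$. However,

$$g_j(z)\ge g_j(\bar z)+2\varphi_j-\varphi_{j-1}-\varphi_{j+1}-2L^{-8}\ge L^{-4},$$

which contradicts (7). This proves (8).

*Step 3: The stages.* Let $t_j^-$ and $t_j$ be the first times at which $z_j=1/8$ and $z_j=1$, and put $t_0=0$. Then

(9) $\quad Z_{ll}(t)\le L^{-22}\qquad(l>j\ge1,\ t\le t_j).$

Indeed, at a first time of equality we would have $g_l\le-3/4$, and (6) would give $\dot Z_{ll}<0$.

While $z_K\le1$, the last square in (3) gives $\Phi\ge2\gamma\Lambda\ge1$. We may therefore assume that $t_K\le\bar t$, so that $t_1<\dots<t_K$ by (9). It suffices to prove $t_K\ge L^K$.

On $[t_j^-,t_j]$ we have $z_i\ge1/9$ for all $i\le j$, by (8), and

$$\sum_{i\le j}i\,g_i=z_0-(j+1)z_j+jz_{j+1}-j(j+1)\ge2K+2 .$$

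By (7), $\sum_{i\le j}i\log z_i$ increases at a rate of at least $\gamma$. Its range has length $O(L^2\log L)$, so

(10) $\quad t_j-t_j^-\le L^{15}.$

Define

$$D_j=\tfrac12(t_j^--t_{j-1})-3(t_j-t_j^-).$$

While $z_1$ grows from $L^{-8}$ to $1$, its logarithmic derivative lies between $\gamma z_0$ and $2\gamma z_0$. Hence $D_1\ge(2\log L-7)/(\gamma z_0)\ge L^{10}$. We shall prove, for $j<K$, that

(11) $\quad D_j\ge L^{10}\quad\text{implies}\quad t_{j+1}^--t_j\ge\tfrac12L^8D_j .$

Together with (10) this gives $D_{j+1}\ge LD_j$. Then $t_K\ge D_K\ge L^K$, as required.

*Step 4: Contraction during stage $j$.* Let $t^*$ be the first time at which $Z_{j+1,j+1}=L^{-9}$. By (9), $t_j<t^*<t_{j+1}^-$. Solve $\dot x=Y'Yx$ backwards from the unit vector $x(t^*)$ parallel to row $j+1$ of $Y(t^*)$. Then $|x|\le1$ on $[0,t^*]$. By (5), the vector $v=Yx$ satisfies

(12) $\quad \dot v=Cv,\qquad v_i^2\le Z_{ii},\qquad v_{j+1}(t^*)^2=L^{-9}.$

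Partition the indices into four sets:

- $\mathcal A$: the slow indices $i\le j$ and the fast indices $(i,l)$ with $i<j$;
- $\mathcal B$: the fast indices $(j,l)$;
- $\mathcal C$: the slow indices $l>j$;
- $\mathcal D$: the fast indices $(i,l)$ with $i>j$.

Put $t^\circ=t_j-L$ and $\lambda=4z_j-1$. Before $t_j$ we have $-1\le\lambda\le3$ and, by (6), $\dot z_j\le3L^{-9}$. Thus $z_j\ge0.9$ on $[t_j-2L,t_j]$. On $[t_{j-1},t^\circ]$ define

$$\rho(t)=\max\{b/2,\exp(t-t^\circ)\},\qquad \chi_1=|v_{\mathcal D}|^2-|v_{\mathcal A}|^2+\sum_{l>j}(\rho v_l^2-2v_lv_{(j,l)}).$$

We claim that $\dot\chi_1-\lambda\chi_1\le0$. There are three kinds of terms.

First, $2C_{ii}-\lambda\le-1/2$ on $\mathcal D$, by (9). On $\mathcal A$ we have $2C_{ii}-\lambda\ge1/2$. For the slow index $j$ this follows from $C_{jj}=\Lambda z_j+O(L^{-9})$, and for the other indices from (8). These diagonal entries contribute at most $-\tfrac12|v_{\mathcal A\cup\mathcal D}|^2$.

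Second, consider a pair $h=v_l$, $f=v_{(j,l)}$. By (9) and the definition of $\Gamma$, its two diagonal entries of $C$ sum to $\lambda+O(L^{-22})$. Up to $O(L^{-22})(h^2+f^2)$, the pair contributes

$$[\dot\rho+(2C_{ll}-\lambda)\rho]h^2+2\rho b\,hf-2b(h^2+f^2)\le-b(h^2+f^2).$$

The inequality holds because either $\rho=b/2$ and $\dot\rho=0$, or $\dot\rho=\rho\le1$ and $\lambda\ge2$.

Third, each remaining entry $b$ of $\Gamma$ has an index in $\mathcal A\cup\mathcal D$. Together these entries contribute

$$O(L^{-19})|v|\,|v_{\mathcal A\cup\mathcal D}|\le\tfrac14|v_{\mathcal A\cup\mathcal D}|^2+O(L^{-38})|v|^2,$$

and $\tilde E$ contributes $O(L^{-22})|v|^2$. Since $b=L^{-20}$, the claim follows.

The integral of $\lambda$ over $[t_{j-1},t^\circ]$ is at most $-D_j$, and $\chi_1\le2|v|^2$. Therefore

(13) $\quad \chi_1(t^\circ)\le2L^4\Lambda\exp(-D_j).$

*Step 5: Slow recovery.* On $[t^\circ,t^*]$ define

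$$\chi_2=|v_{\mathcal C\cup\mathcal D}|^2-\sum_{i\in\mathcal A\cup\mathcal B}w_iv_i^2,\qquad w_i=4\exp(t^\circ-t)+\begin{cases}L^{-14}&i\text{ fast},\\L^{-14}/\Lambda&i\text{ slow}.\end{cases}$$

Since $\rho(t^\circ)=1$ and $2(h^2-2hf)\ge h^2-4f^2$, we have $\chi_2(t^\circ)\le2\chi_1(t^\circ)$.

On this interval $C_{ii}\le3L^{-9}$ on $\mathcal C\cup\mathcal D$. On $\mathcal A\cup\mathcal B$ we have $C_{ii}\ge2$ for fast $i$ and $C_{ii}\ge\Lambda/2$ for slow $i$. Also $\dot w_i\ge-w_i$. Hence the diagonal terms of $\dot\chi_2-L^{-8}\chi_2$ sum to at most $-\tfrac12L^{-14}|v|^2$, while the other terms are $O(L^{-19})|v|^2$. Thus $\dot\chi_2\le L^{-8}\chi_2$.

By (12) and Step 1,

$$\chi_2(t^*)\ge L^{-9}-4\exp(-L)L^4\Lambda-O(L^{-10})\ge\tfrac12L^{-9}.$$

Comparison with (13) gives $t^*-t^\circ\ge L^8(D_j-L)$, which implies (11). ∎

## A row-wise iteration that follows the equation

We now encode $\Phi$ in inner products of unit vectors. A unit vector that moves a small distance $|x|$ away from a pole $u$ loses about $|x|^2/2$ of its component along $u$. A quadratic form in these losses is quartic in the displacements, and can be made to reproduce $\mathcal H$.

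Take $q_0=3d+d(d-1)/2$ *main* indices, labelled $i$, $i^*$, $-i$ for $1\le i\le d$, and $ij$ for $i<j$. Number them $1,\dots,q_0$ in any order. Let $V$ be the $q_0\times d$ matrix in which rows $i$ and $i^*$ are the $i$th unit vector, row $-i$ is its negative, and row $ij$ is the sum of rows $i$ and $j$.

For symmetric $Z$ let $\xi[Z]$ be half the diagonal of $VZV'$. For $\xi\in\mathbb R^{q_0}$ let $Z[\xi]$ be the symmetric matrix with diagonal entries $\xi_i+\xi_{-i}$ and off-diagonal entries $\xi_{ij}-\xi_i-\xi_j$. Then $Z[\xi[Z]]=Z$. For a number $M\ge1$, define the symmetric matrix $P$ by

$$\xi'P\xi=\tfrac12\langle Z[\xi],\mathcal HZ[\xi]\rangle+M\sum_{i=1}^d(\xi_i-\xi_{i^*})^2 .$$

The null space of $P$ is the column space of $V$. Its non-zero eigenvalues and its diagonal entries have polynomially bounded reciprocals. Furthermore,

(14) $\quad \xi[Z]'P\xi[Z]=\tfrac12\langle Z,\mathcal HZ\rangle,\qquad V'\operatorname{Diag}(P\xi[Z])V=\mathcal HZ,$

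the second identity being the gradient of the first. Let $J$ equal $\mathcal HZ^*$ on the $d$ rows and columns labelled $i$, and zero elsewhere. Then $V'JV=\mathcal HZ^*$.

Let $T$ be the lower triangular part of $P$, including the diagonal. Since $T+T'\ge\operatorname{Diag}(P)$, all leading principal submatrices of $T$ have polynomially bounded inverses. The matrix $V'TV-MI$ does not depend on $M$. We can therefore take $M$ to be a fixed power of $L$ such that

(15) $\quad \|M(V'TV)^{-1}-I\|\,\|\nabla\Phi(Z)\|\le\tfrac12L^{-22}\qquad\text{whenever }\|Z\|\le3L^4\Lambda .$

Next put

$$\kappa=1+\sum_{k,l}|P_{kl}|,\qquad\delta=L^{-c_0},\qquad W=\delta^{-2},\qquad\zeta=W^{-12},$$

where $c_0$ is a sufficiently large absolute integer. *From here on, $O(\cdot)$ hides a factor $L^{c_1}$, where $c_1$ is absolute and independent of $c_0$.*

Append four *control* indices $q-3,\dots,q$, where $q=q_0+4$. Let $Q$ be the symmetric $q\times q$ matrix with main block $P-\delta J$ and control block

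$$\begin{bmatrix}W^4&0&W^5&W^5\\0&W^4&-W^5&-W^5\\W^5&-W^5&W^{10}&2W^6\\W^5&-W^5&2W^6&W^{10}\end{bmatrix},$$

and with $Q_{k,q-3}=Q_{k,q-2}=W$ and $Q_{k,q-1}=Q_{kq}=0$ for main $k$. The control indices serve to erase the start.

Fix a unit vector $s_0=u$ in a Euclidean space, and an orthogonal projector $\Pi$ with $\Pi u=0$. Put $c_{kl}=-Q_{kl}$ for distinct $k,l\ge1$, and $c_{k0}=\sum_lQ_{kl}$. For vectors $s_1,\dots,s_q$ whose lengths are within $\zeta$ of one, define

(16) $\quad \displaystyle\Psi(s)=\sum_{k,l=1}^qQ_{kl}(s_k-u)'(s_l-u)=\text{const}-2\sum_{0\le l<k\le q}c_{kl}s_k's_l+O(W^{-2}).$

An *admissible step* replaces $s_k$ by a vector $s$ that satisfies, for some numbers $\mu$ and $\varepsilon_l$,

(17) $\quad \displaystyle\mu s+\kappa\Pi s=\sum_{0\le l\le q,\ l\ne k}(c_{kl}+\varepsilon_l)s_l,\qquad \big||s|-1\big|\le\zeta,\quad\mu\ge-\zeta,\quad|\varepsilon_l|\le\zeta .$

Up to $O(\zeta)$, the right side equals the *force*

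$$Q_{kk}u-\sum_{l\ne0,k}Q_{kl}(s_l-u).$$

An admissible cycle consists of admissible steps for $k=1,\dots,q$.

For comparison, let $s^*$ be the following system of unit vectors. Its control vectors equal $u$. Its main vectors have a positive component along $u$, and their remaining components are the rows of $\sqrt\delta\,VZ^{*1/2}$, placed in $d$ new dimensions. By (14),

(18) $\quad \Psi(s^*)=-\delta^2\Phi(0)+O(\delta^3).$

**Lemma 2.** Suppose that initially all lengths are within $\zeta$ of one and $|s_{q-1}+s_q-2u|\ge1/4$. Then $\Psi(s)\ge\Psi(s^*)+\delta^2/2$ after $L^K$ admissible cycles.

*Proof. Step 1: Two cycles erase the start.* If the force $f$ has length at least $W$, then (17) gives $\mu>0$ and $s=f/|f|+O(1/|f|)$.

In the first cycle the forces on $q-3$ and $q-2$ are $\mp W^5(s_{q-1}+s_q-2u)+O(W^4)$. Afterwards $s_{q-3}+s_{q-2}=O(1/W)$. The forces on $q-1$ and $q$ are $W^{10}u+O(W^6)$, so these vectors become $u+O(W^{-4})$.

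In the second cycle every main force is $2Wu+O(1)$, so every main vector becomes $u+O(1/W)$. The next two forces are $W^4u+O(W)$, and the last two are $W^{10}u+O(W^2)$.

Define weights $w_k=1$ for main $k$, $w_{q-3}=w_{q-2}=W^2$, and $w_{q-1}=w_q=W^4$. After the two cycles,

(19) $\quad w_k|s_k-u|=O(\delta^2)\qquad\text{for all }k.$

We count cycles from this point on.

*Step 2: One cycle near the pole.* Decompose $s_k=(1-\xi_k)u+x_k+\Pi s_k$ orthogonally. Let $X$ have rows $w_kx_k'$, and let $X_0$ consist of its main rows. Call the state *regular* if $\xi_k<1$ and $w_k|\Pi s_k|\le\delta$ for all $k$.

Suppose a cycle begins in a regular state with $X=O(\sqrt\delta)$. The condition on the lengths gives

(20) $\quad \xi_k=\tfrac12|x_k|^2+O(\delta^2/w_k^2).$

If $k\ne l$ are not both main, the definition of $Q$ gives

(21) $\quad w_k(|Q_{kl}|+\zeta)/(w_lQ_{kk})=O(\delta^2).$

Mark new values by $+$. The component of (17) along $u$ is

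(22) $\quad \displaystyle\mu_k(1-\xi_k^+)=Q_{kk}+\sum_{l\ne0,k}Q_{kl}\xi_l+O(\zeta)=Q_{kk}(1+O(\delta)).$

Since $\mu_k\ge-\zeta$, this forces $\mu_k\ge Q_{kk}/2$ and $\xi_k^+<1$. The component in the range of $\Pi$ preserves $w_k|\Pi s_k|\le\delta$, by the choice of $\kappa$ for main $k$ and by (21) for control $k$. The remaining component gives $w_kx_k^+=O(\sqrt\delta)$. Hence the state stays regular, (20) holds for the new vector, and $\mu_k=Q_{kk}(1+O(\delta))$.

The hidden factors do not accumulate along the cycle. After $k$ main steps, the new vectors $x_1,\dots,x_k$ solve a triangular system whose matrix is a leading submatrix of $T$ plus $O(\delta)$, and whose right side is bounded in terms of the old $X$. This bounds them uniformly in $k$ before the next step is estimated.

By (21), the main steps together read

$$(T+\Delta_1)X_0^++(P-T+\Delta_2)X_0=O(\delta^2)\,X,$$

where the right side is a matrix of norm $O(\delta^2)$ times $X$, both $\Delta_1$ and $\Delta_2$ are $O(\delta)$, and

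(23) $\quad \Delta_1+\Delta_2=\operatorname{Diag}(\mu_k-Q_{kk})-\delta J+O(\zeta).$

With the Gauss–Seidel matrix $B=I-T^{-1}P$, we obtain

$$X_0^+=[B-T^{-1}(\Delta_1B+\Delta_2)]X_0+O(\delta^2)X .$$

The new control rows of $X$ are also of the form $O(\delta^2)X$.

*Step 3: Slow and fast coordinates.* Write $P=P_1'P_1$, where $P_1$ has $q_0-d$ rows. Put $U=(V'TV)^{-1}V'TX_0$, and let $F$ consist of $P_1X_0$ and the control rows of $X$. This change of coordinates and its inverse are polynomially bounded, and $X_0=VU+O(\|F\|)$.

The matrix $B$ satisfies $BV=V$ and leaves $U$ unchanged. It also satisfies the classical identity

$$x'Px-(Bx)'P(Bx)=y'\operatorname{Diag}(P)\,y,\qquad y=T^{-1}Px,$$

whose right side is at least an inverse power of $L$ times $x'Px$. The cycle therefore takes the form

(24) $\quad U^+=(I+C_{11})U+C_{12}F,\qquad F^+=C_{21}U+C_{22}F .$

Here $C_{11},C_{12},C_{21}$ are $O(\delta)$, and $\|C_{22}\|\le1-\sigma$ with $\sigma>0$ and $1/\sigma=O(1)$. Moreover,

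$$C_{11}=-(V'TV)^{-1}V'(\Delta_1+\Delta_2)V+O(\delta^2).$$

*Step 4: Comparison with Lemma 1.* We prove by induction that every state is regular, with $\|U\|^2\le2L^4\Lambda\delta$ and $\|F\|\le\sqrt\delta$. By (19) this holds at time $0$. Suppose it holds for all $t<\tau$.

Step 2 gives regularity at time $\tau$. Summing a geometric series in (24) gives $F_t=O(\delta^{3/2})$ for $t\le\tau$, uniformly in $\tau$. In the cycle starting at $t<\tau$, both the old and the new $X_0$ thus equal $VU_t+O(\delta^{3/2})$. By (20) and (22),

$$\mu_k-Q_{kk}=(P\xi[U_tU_t'])_k+O(\delta^2)$$

for main $k$. Now (14) and (23) give

(25) $\quad C_{11}=-\delta(V'TV)^{-1}\nabla\Phi(U_tU_t'/\delta)+O(\delta^2).$

Lemma 1 permits only errors that multiply $Y$, so the term $C_{12}F$ must be removed exactly. We use a discrete form of the decoupling transformation for systems with two time scales (cf. Chang, 1972). Put $H_\tau=0$ and, using the matrices of the cycle starting at $t$, define backwards

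$$S_t=I+C_{11}+H_{t+1}C_{21},\qquad H_t=S_t^{-1}(C_{12}+H_{t+1}C_{22}).$$

As long as $\|H_{t+1}\|\le1$, we have $\|H_t\|\le(1-\sigma/2)\|H_{t+1}\|+O(\delta)$. Hence $H_t=O(\delta)$ uniformly. The matrices

$$Y_t=\delta^{-1/2}(U_t+H_tF_t)=\delta^{-1/2}U_t+O(\delta^2)$$

satisfy $Y_{t+1}=S_tY_t$ exactly.

Place $Y_t$ at time $t\delta/M$ and interpolate linearly. By (25), the resulting path solves the equation in (4) with

$$E=(M(V'TV)^{-1}-I)\nabla\Phi(YY')+O(\delta).$$

By (15), $\|E\|\le L^{-22}$, and by (19), $\|Y_0\|\le L^{-12}$. Since $Y_\tau=\delta^{-1/2}U_\tau$, Lemma 1 gives $\|U_\tau\|^2\le L^4\Lambda\delta$. This closes the induction. Lemma 1 also gives $\Phi(Z)\ge1$ for $Z=U_\tau U_\tau'/\delta$ and $\tau\le L^K$.

*Step 5: The value of $\Psi$.* The control block of $Q$ is at least $\tfrac12W^4I$, and its coupling with the main block is $O(W)$. Completing the square shows that all terms involving control vectors sum to at least $-O(W^{-2})$. Let $\xi$ hold the main $\xi_k$. Using $P\ge0$, (20) and (14), we find

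$$\Psi(s)\ge\xi'P\xi-\delta\operatorname{tr}X_0'JX_0-O(\delta^3)=\delta^2(\Phi(Z)-\Phi(0))-O(\delta^3).$$

Comparison with (18) completes the proof. ∎

## An improper correlation matrix

The coefficients $c_{kl}$ are too large to be correlations. We use the fixed variables to confine each free row to a small sphere, on which correlations of ordinary size act as large forces. Put

$$\omega=W^{-6},\qquad\eta=W^{-20},\qquad N=\eta^{-6},\qquad\nu=\kappa\omega .$$

Take $q$ mutually orthogonal groups of $N$ unit vectors each, numbered $0,\dots,q-1$. Within a group all inner products are $1-\nu$. Let $h_i$ be the normalized sum of group $i$, and let $u$ be a unit vector orthogonal to all groups. The outer products of the $qN$ group vectors sum to

$$\Sigma=N_1\sum_ih_ih_i'+\nu\Pi,\qquad N_1=N(1-\nu)+\nu\ge N/2,$$

where $\Pi$ projects onto the span of the within-group differences. Define

$$a_0=\sqrt{1-\eta}\,h_0+\sqrt\eta\,u,\qquad\bar a_k=\sqrt{1-\eta^2}\,h_{\min(k,q-1)}+\eta u\quad(1\le k\le q).$$

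The group vectors and $a_0$ are the $n_1=qN+1$ fixed rows. The $n_2=q$ free rows are labelled $1,\dots,q$.

To obtain $R$, form the Gram matrix of the fixed rows and $\bar a_1,\dots,\bar a_q$. Then add $\omega c_{kl}$ in position $(k,l)$ for distinct $k,l\ge1$, and add $\omega\sqrt\eta\,c_{k0}$ in positions $(k,0)$ and $(0,k)$. Let $\mathcal S$ be the span of $h_0,\dots,h_{q-1}$ and $u$.

*Proof of Theorem 1. Step 1: The matrix.* Since $\bar a_{q-1}=\bar a_q$, we have $r_{q-1,q}=1-2=-1$. Every other modified entry is $O(1/W)$, so all entries lie in $[-1,1]$. The last two variables have correlation $-1$ but equal positive correlations with group $q-1$. Hence $R$ is indefinite.

The eigenvalues of $R_{11}$ are those of $\Sigma+a_0a_0'$ on the span of the fixed rows. On the plane of $h_0$ and $u$ this matrix has determinant $N_1\eta$ and trace $N_1+1$. Its other eigenvalues are $N_1$ and $\nu$. Thus $R_{11}\ge\tfrac12\eta I\ge I/n$. In suitable orthonormal coordinates the fixed rows are those of $A_1$. The bounds on $n$ and $n_2$ follow from the definitions.

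*Step 2: The steps are admissible.* The function minimized for row $k$ is

$$f_k(a)=(a-\bar a_k)'\Sigma(a-\bar a_k)+\sum_{0\le l\le q,\ l\ne k}(a'a_l-r_{kl})^2 .$$

Since $f_k(\bar a_k)\le4q$, the projections of the minimizer and of $\bar a_k$ on the span of the $h_i$ differ by $O(\eta^3)$. Write the remaining component of an updated row as $\eta s_k$. Then $|s_k|=1+O(\eta)$. For rows that have been updated at least once,

(26) $\quad a_k'a_l-r_{kl}=\eta^2(s_k's_l-1)-\omega c_{kl}+O(\eta^3),$

(27) $\quad a_k'a_0-r_{k0}=\eta^{3/2}(s_k'u-1)-\omega\sqrt\eta\,c_{k0}+O(\eta^3).$

Consider a step taken when all other free rows have been updated at least once. Project the equation in (2) on the orthogonal complement of the $h_i$, and divide by $\omega\eta$. The result is (17), with $\mu=-\theta/\omega$ and $\varepsilon_l=O(\eta/\omega)=O(W^{-14})$. Testing the inequality in (2) on $u$ gives $\theta\le O(\eta)$, so $\mu\ge-\zeta$. Thus the last step of the first cycle and all later steps are admissible.

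*Step 3: The first cycle.* When row $q-1$ is first updated, $a_q$ still has its initial value. Let $y$ be its component orthogonal to the $h_i$. By assumption, the part of $y$ orthogonal to $u$ has length at least $1/2$. The projected equation (2) reads

$$\theta\eta\,s_{q-1}=(1+a_{q-1}'a_q)\,y+O(\sqrt\eta).$$

Here

$$1+a_{q-1}'a_q=\tfrac12|a_{q-1}+a_q|^2\ge\tfrac12(\tfrac12-2\eta)^2\ge\tfrac1{10}.$$

Therefore $s_{q-1}=\pm y/|y|+O(\sqrt\eta)$. The next step is admissible, with force $W^{10}u+O(W^6)$, and gives $s_q=u+O(W^{-4})$. So $|s_{q-1}+s_q-2u|\ge1/4$ after the first cycle, and Lemma 2 applies.

*Step 4: The loss.* Squaring (26) and (27), and using (16), gives

$$e(AA')=\sum_{k=1}^q(a_k-\bar a_k)'\Sigma(a_k-\bar a_k)+\text{const}+\omega\eta^2\big(\Psi(s)+O(W^{-2})\big).$$

The sum is non-negative. The unit vectors $\bar a_k+\eta(s_k^*-u)$ give a feasible matrix for which the same formula holds and the sum is zero. By Lemma 2, after $L^K+1$ cycles the loss exceeds $e(G^*)$ by at least $\omega\eta^2\delta^2/4=W^{-47}/4\ge1/n$. By monotonicity the same holds at all earlier times.

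*Step 5: The three starts.* Case (i) is immediate. In case (ii), the squared length of the projection of the last row on $\mathcal S$ has expectation $(q+1)/m\le2/N$. By Markov's inequality it exceeds $3/4$ with probability at most $3/N\le1/L$.

For case (iii), let $R_+$ be $R$ with its negative eigenvalues set to zero. The start is obtained from a full column rank factor of $R_+$. This factor is rotated to lower triangular form, its rows are normalized, and its first $n_1$ rows are replaced by $A_1$. Since $R_+\ge R$ and $R_{11}>0$, the first $n_1$ rows span the first $n_1$ coordinate axes both before and after the replacement.

The last two columns of $R$ agree outside their diagonal block. Hence $y=(0,\dots,0,1,-1)'$ is an eigenvector with eigenvalue $2$, and $R_+\ge yy'$. It follows that $x'R_+x\ge1$ whenever $x_n=1$ and $x_{n-1}=0$. Before normalization, the last row therefore has distance at least one from the span of the first $n_1$ rows.

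The matrix added to the Gram matrix has norm at most $3$, so $\|R_+-R\|\le3$. Thus the last row has length at most $2$. After normalization its distance from the row space of $A_1$, and hence from $\mathcal S$, is at least $1/2$. ∎

## An example that is stable under perturbation

When large entries are allowed, the groups of fixed variables are not needed.

*Proof of Theorem 2.* Let $n=q+1$ and label the rows $0,\dots,q$. Put $r^\circ_{kl}=r^\circ_{lk}=(n/\zeta)c_{kl}$ for $0\le l<k\le q$. Let $u$ be the fixed row, and take $s_k=a_k$ and $\Pi=0$.

Multiplying the equation in (2) by $\zeta/n$ gives (17), with $|\varepsilon_l|\le2\zeta/n$ and $\mu=-\theta\zeta/n$. The inequality in (2) gives $\theta\le n$. Hence every step is admissible. The assumption on the start gives $u'(2u-s_{q-1}-s_q)\ge1/4$, so Lemma 2 applies.

All entries of a feasible $G$ lie in $[-1,1]$. By (16), therefore,

$$e(AA')=\text{const}+(n/\zeta)\Psi(s)+O(1),$$

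where the constant depends only on $R$. The error term of (16) is absent here because all lengths are exactly one. After $L^K$ cycles the loss exceeds that of $s^*$ by at least $n\delta^2/(2\zeta)-O(1)\ge1$. Monotonicity covers the earlier cycles. ∎

## Discussion

Theorem 1 shows that the monotone convergence of the loss established by Knol and Ten Berge cannot be strengthened to a bound that is polynomial in $n$ and in the reciprocal of the accuracy. Neither taking $m=n$ nor using the eigenvector start changes this. For a fixed number $n_2$ of incomplete variables, any such polynomial bound must have degree at least of order $n_2^{1/4}$.

Theorem 2 concerns the ordinary nearest correlation matrix problem, because $n_1=1$ fixes no off-diagonal entry. It shows that the delay does not depend on an exact coincidence in the target. The delay occurs on a whole box of targets, whose relative width is an inverse power of $n$ when $K=L$.

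Several limitations should be noted. The exponents have not been optimized and the examples are very large, so they do not conflict with the good performance observed on small matrices. The proofs assume the cyclic order, at least one fixed row, and exact arithmetic. Rounding errors or added noise can refill the exponentially small directions in Lemma 1. Finally, Theorem 1 uses many fixed variables and Theorem 2 uses entries outside $[-1,1]$. Whether exponentially many cycles can be needed when both features are absent is not settled here.
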